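# ON OCCUPATION TIMES OF ANNEALING PROCESSES ON LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing of finite-valued spins on $\mathbb Z^d$, with a bounded finite-range cost, reversible local moves and a temperature $T(t)$ decreasing to 0. The occupation times concentrate a.s. on the ground states, for all such systems and all initial states, if and only if $T(t)\log t\to\infty$ when $d=1$, and if and only if $T(t)\log\log t\to\infty$ when $d=2$. When $d\ge3$ no cooling schedule has this property. The counterexamples use exchanges of spins. For single spin flips in the plane we show that the worst-case time needed to become locally optimal is doubly exponential in $1/T$. Hence for these systems too, the planar condition is necessary and sufficient for an estimate that is uniform in the system and in the current state.

## 1. Introduction

Simulated annealing on a finite set is well understood. Hajek [9] found the cooling schedules under which it converges in probability to the global minima, and Chiang and Chow [4] found the limit law. Strong laws for the occupation times were proved by Gantert [7] and by Chow and Hsieh [5]; for later work see [16, 3, 1]. In particular, [5] covers $T(t)=c/\log(t+1)$ whenever $c$ exceeds a depth constant of the cost function.

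In the problem that started the subject, the image restoration of Geman and Geman [8], the state is a large array of pixels. The depth then typically grows with the array, and these theorems give nothing that is uniform in its size. We ask which schedules make a given window spend almost all of its time in a locally optimal state, however large the system around it may be. The answer depends on the dimension, and in the plane it is not logarithmic.

Let $F$ be a finite set and $S=F^{\mathbb Z^d}$. A *landscape* with parameters $(F,\varrho,K)$, where $\varrho$ is a positive integer, consists of the following.

- A cost $U=\sum_xU_x$, where $|U_x|\le K$ and $U_x$ depends only on the spins within distance $\varrho$ of $x$.
- For each $x$, at most $K$ *moves* based at $x$. Each is an involution of $S$ that reads and alters only the spins within distance $\varrho$ of $x$.

Finite systems are included, by taking no cost and no moves outside a finite set. In a *single-flip* landscape $F=\{0,1\}$, and the moves are the flips of the individual spins of a box or of $\mathbb Z^d$.

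The annealing process $X(t)$ applies the move $m$ at rate
$$c_m(\sigma)=\exp[-(U(m\sigma)-U(\sigma))^+/T(t)].\tag{1.1}$$
It is constructed from Poisson clocks in the usual way [15]. The rate (1.1) depends only on the cube of radius $3\varrho$ about the base of $m$, which we call the *support* of $m$. The occupation time of $A\subset S$ is
$$\gamma_t(A)=\int_0^t1_A(X(u))\,du .$$

A *pattern* is a pair $(A,g)$. Here $g$ is a finite composition of moves, and $A$ is the set of states with prescribed spins on a cube about 0 that contains their supports. The difference $\Delta=U(g\sigma)-U(\sigma)$ is constant on $A$. A *ground state* is a state that belongs to no pattern with $\Delta<0$. A *ground measure* is a probability $\nu$ on $S$ such that, for all patterns,
$$\nu(A)=0\ \text{ if }\Delta<0,\qquad \nu(A)=\nu(gA)\ \text{ if }\Delta=0 .$$
For a finite irreducible system this is the uniform law on the global minima. For single flips it is a Gibbs measure at temperature zero.

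Put $G_1(t)=\sqrt t$, $G_2(t)=\log t$ and $G_d(t)=1$ for $d\ge3$. This is the order of the expected occupation time of the origin by simple random walk. Our condition on the schedule is

(A.$d$) $\qquad T(t)\log G_d(t)\to\infty .$

It never holds for $d\ge3$.

We also consider a uniform property, modelled on the waiting-time estimate in Theorem 1(iv) of [5]. Let $A_r$ be the set of states whose cost can be lowered by at least $1/r$ with at most $r$ moves based within distance $r$ of 0.

(W) For all $F,\varrho,K,r$,
$$\lim_{t\to\infty}\ \sup\ t^{-1}E[\gamma_{2t}(A_r)-\gamma_t(A_r)\mid X(t)=\sigma]=0,$$
where the supremum is over all states $\sigma$ and all landscapes with parameters $(F,\varrho,K)$.

**Theorem 1.** *Let $T(t)>0$ be nonincreasing and tend to 0.*

(i) *Assume* (A.$d$). *Then for every landscape on $\mathbb Z^d$ and every initial state, w.p.1 all weak limit points of $\gamma_t/t$ are ground measures. Moreover* (W) *holds.*

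(ii) *Assume that* (A.$d$) *fails. Then there is a landscape with $F=\{0,1,2\}$, whose moves connect any two states differing at finitely many sites and whose only ground state is $\sigma\equiv0$, such that from $X(0)\equiv1$*
$$\limsup_{t\to\infty}\,t^{-1}E\gamma_t(\sigma(0)=1)=1 .$$
*For $d\ge3$ one landscape serves for all schedules, and $\gamma_t(\sigma(0)=1)/t\to1$ w.p.1.*

(iii) *Suppose that the set of moves is translation invariant, and that $((U_x),X(0))$ is random with a translation invariant law and fixed parameters. Then in every dimension* (A.1) *implies the almost sure conclusion of* (i).

In (i) and (iii), $\gamma_t/t$ converges w.p.1 if the ground measure is unique.

The example in (ii) is simple: exchange moves carry energy to the origin from far away. One might hope that this cannot matter for single flips, where nothing is conserved and every spin flips at rate at least $e^{-C/T}$. The next theorem shows that in the plane the time scale is the same.

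**Theorem 2.** (i) *Let $d=2$ and fix $F,\varrho,K,r$. There is a constant $C$ such that, for every landscape with these parameters, every initial state and every constant temperature $1/\beta\le1$,*
$$t^{-1}E\gamma_t(A_r)\le Ce^{-\beta/r}+e^{C\beta}(\log t)^{-1/4},\qquad t\ge3 .$$

(ii) *There are constants $\varrho,K,r$ with the following property. Let $\delta>0$, let $\beta$ be large enough, and let $0<t\le\exp(e^{\beta/3})$. Then there are a finite single-flip landscape on $\mathbb Z^2$ with parameters $\varrho,K$ and an initial state such that*
$$E\gamma_t(A_r)\ge(1-\delta)t$$
*for every nonincreasing schedule with $\beta\le1/T\le2\beta$ on $[0,t]$.*

(iii) *Let $d\le2$ and let $T(t)>0$ be nonincreasing and tend to 0. Then* (W) *holds for the class of single-flip landscapes if and only if* (A.$d$) *holds.*

In (ii), two nearby spins could lower the cost by crossing a bounded barrier. The rest of the system keeps restoring them for a doubly exponential time.

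Section 2 contains the proof of Theorem 1, and Section 3 that of Theorem 2. Three remarks come first.

**Remark 1.** The schedule $T(t)=(\log t)^{-1/2}$ satisfies Hajek's condition for every finite depth. By Theorem 1 it works for all landscapes on the line. In the plane it is too fast for some landscapes, and so is $c/\log\log t$ for every $c$.

**Remark 2.** Lemma 2.1 below is a quantitative form of the free energy argument by which Holley and Stroock [12] showed that stationary measures of stochastic Ising models are Gibbs measures for $d\le2$. See [13] for the later history of that question. Theorem 1(iii) uses Holley's translation invariant version [11].

The construction in Section 3 is in the spirit of Bennett's Brownian computers [2] and the constraint logic of Hearn and Demaine [10]. Its analysis uses canonical paths [6] and the Pólya urn flow [14].

**Remark 3.** In Theorem 2 the landscape and the starting state depend on $t$. We do not prove that the example in Theorem 1(ii), a fixed system run from time 0, can be taken single-flip. For single flips in $d\ge3$, Theorem 2 shows only that (A.2) is necessary for (W).

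## 2. Proof of Theorem 1

Let $\nu$ be a law on the spins of a finite set containing the support of $m$. Put $a(\sigma)=\nu(\sigma)c_m(\sigma)$ and
$$D_m(\nu)=\tfrac12\sum_\sigma\big(\sqrt{a(\sigma)}-\sqrt{a(m\sigma)}\big)^2\le1 .\tag{2.1}$$
By the Schwarz inequality, $D_m$ does not increase when $\nu$ is replaced by its marginal on a smaller such set.

Fix a pattern $(A,g)$ with $\Delta\le0$. Let $\varphi=1_A$ if $\Delta<0$, and $\varphi=1_A-1_{gA}$ if $\Delta=0$. In this section $C$ depends only on $d,F,\varrho,K$, the cube of the pattern and the number of moves in $g$.

**Lemma 2.1.** *Let $d\le2$, let the temperature be a constant $1/\beta\le1$, and let $\bar\nu$ be the average of the laws of $X(u)$ over $0\le u\le\tau$, where $\tau\ge3$. For every initial law,*
$$|\bar\nu(\varphi)|\le e^{\beta\Delta}1_{\{\Delta<0\}}+e^{C\beta}G_d(\tau)^{-1/4}.$$

*Proof.* By approximation we may assume that the initial law charges every cylinder set. The same is then true at all times.

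Let $\Lambda_n$ be the cube of radius $6\varrho n$ about 0, and $\nu^n_u$ the law of $X(u)$ on $\Lambda_n$. Let $U_n$ be the sum of the $U_x$ for which the cube of radius $\varrho$ about $x$ lies in $\Lambda_n$. Put $f=\log\nu_u^n+\beta U_n$. The free energy $\nu_u^n(f)$ is bounded by $C\beta n^d$ in absolute value. Its time derivative is the sum, over the moves whose support meets $\Lambda_n$, of
$$\sum_\sigma a(\sigma)[f(m\sigma)-f(\sigma)]=\sum_\sigma(a(\sigma)-a(m\sigma))^+[f(m\sigma)-f(\sigma)],\tag{2.2}$$
where $a=\nu_u^{n+1}c_m$.

Suppose that the support $Z$ of $m$ lies in $\Lambda_n$. Then we may take $a=\nu_u^nc_m$, and $f(m\sigma)-f(\sigma)=\log(a(m\sigma)/a(\sigma))$. Since $(x-y)\log(x/y)\ge(\sqrt x-\sqrt y)^2$, (2.2) is at most $-D_m(\nu_u^n)$.

Otherwise call $m$ a boundary move. Let $e^{-I(\sigma)}$ be the conditional probability of the spins of $\sigma$ on $\Lambda_n\cap Z$, given those on $\Lambda_n\setminus Z$. Then $f(m\sigma)-f(\sigma)\le I(\sigma)+C\beta$, and $\nu_u^n(I^2)\le C$ because $Z$ has bounded size. Since $(x-y)^+\le2\sqrt x\,|\sqrt x-\sqrt y|$, the Schwarz inequality bounds (2.2) by $C\beta D_m(\nu_u^{n+1})^{1/2}$.

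Let $S_n$ be the time average of $\sum D_m(\nu_u^n)$, summed over the moves supported in $\Lambda_n$. There are at most $Cn^{d-1}$ boundary moves, and their terms in $S_{n+1}$ total at most $S_{n+1}-S_n$. Therefore
$$S_n\le C\beta n^d/\tau+C\beta\min\Big\{n^{d-1},\ \big[n^{d-1}(S_{n+1}-S_n)\big]^{1/2}\Big\}.\tag{2.3}$$

Let $\Lambda_{n_0}$ contain the cube of the pattern. For a configuration $\sigma$ on $\Lambda_{n_0}$ and a move $m$ supported there, (2.1) and $c_m\ge e^{-C\beta}$ give
$$|\bar\nu(\sigma)-e^{\beta(U(m\sigma)-U(\sigma))}\bar\nu(m\sigma)|\le e^{C\beta}S_{n_0}^{1/2}.$$
Applying this along the moves of $g$, we obtain
$$|\bar\nu(\varphi)|\le e^{\beta\Delta}1_{\{\Delta<0\}}+e^{C\beta}S_{n_0}^{1/2}.\tag{2.4}$$
Both (2.3) and (2.4) hold in every dimension.

Now let $d\le2$. We may assume that $\tau$ is large. Put $N=\lfloor\tau^{1/4}\rfloor$. If $S_{n_0}\le2C\beta N^d/\tau$, with the constant of (2.3), the lemma follows from (2.4). If not, the first term on the right of (2.3) is at most $S_n/2$ for $n_0\le n\le N$. For these $n$,
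$$\frac1{S_n}-\frac1{S_{n+1}}\ge\frac1{4C^2\beta^2n^{d-1}+S_n}\ge\frac1{C'\beta^2n^{d-1}} .$$
Summation gives $S_{n_0}\le C\beta^2G_d(\tau)^{-1/2}$, and (2.4) applies again. ∎

**Part (i).** Here $d\le2$. Put
$$\varepsilon=\frac1{4d+4},\qquad t_k=k^{1+\varepsilon},\qquad \tau_k=t_{k+1}-t_k\asymp k^\varepsilon,\qquad \beta_k=1/T(t_k)=o(\log k).$$
Call $k$ *regular* if $\beta_{k+1}-\beta_k\le k^{-1/2}$. At most $j^{1/2}\beta_{j+1}$ indices $k\le j$ are irregular. So the corresponding intervals $[t_k,t_{k+1}]$ have total length $o(t_j)$.

For regular $k$, compare $X$ on $[t_k,t_{k+1}]$ with the process started from $X(t_k)$ at the constant temperature $1/\beta_k$. Use the same clocks and acceptance variables for both. Except with probability $o(1)$, only the clocks within distance $C\tau_k$ influence $\Lambda_{n_0}$. Each ring creates a first discrepancy with probability at most $Ck^{-1/2}$. As $\tau_k^{d+1}k^{-1/2}\to0$, the two processes agree on $\Lambda_{n_0}$ throughout the interval with probability $1-o(1)$.

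Let $Y_k=\int_{t_k}^{t_{k+1}}\varphi(X(u))\,du$. Since $\log G_d(\tau_k)\asymp\log G_d(t_k)$, Lemma 2.1 and (A.$d$) give
$$\sup_\sigma|E[Y_k\mid X(t_k)=\sigma]|=o(\tau_k)\quad\text{for regular }k.\tag{2.5}$$

The martingale differences $Y_k-E[Y_k\mid X(t_k)]$ are bounded by $2\tau_k$, and $\sum\tau_k^2/t_{k+1}^2<\infty$. The martingale strong law now yields $\gamma_t(\varphi)/t\to0$ w.p.1. There are countably many patterns and each $\varphi$ is continuous, so all limit points are ground measures.

The set $A_r$ is a union of boundedly many patterns of bounded size with $\Delta\le-1/r$. For these, (2.5) is uniform in the landscape. This proves (W).

**Part (ii).** Let a spin cost $0$, $1$ or $B+1$ according as it equals $0$, $1$ or $2$. The moves are the exchanges of neighbouring spins, and the transpositions $1\leftrightarrow2$ and $0\leftrightarrow2$ at the origin. Any spin can be brought to the origin, chang, and put back. This proves the assertions about connectivity and ground states.

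Exchanges do not alter the cost, so each spin is carried along a simple random walk. Spins lose the value 1 only at the origin, at rate at most $e^{-B/T}$. Afterwards such a spin spends an expected time at most $CG_d(t)$ at the origin before time $t$. Hence, for large $t$,
$$E\gamma_t(\sigma(0)\ne1)\le CG_d(t)\int_0^te^{-B/T(u)}du .$$

Let $d\le2$, and suppose that $T(s)\log G_d(s)\le c$ for arbitrarily large $s$. Take $B=4c$ and $t=s^3$. The bound above, divided by $t$, is at most $CG_d(s)^3(s^{-2}+G_d(s)^{-4})$, which tends to 0.

For $d\ge3$ take $B=1$. Let $h\ge0$ be the Green function, so that $\sum_{y\sim x}(h(y)-h(x))=-1_{\{x=0\}}$. Put $V(\sigma)=\sum_xh(x)1_{\{\sigma(x)\ne1\}}$. Then
$$0\le V(X(t))\le-\gamma_t(\sigma(0)\neq1)+h(0)\int_0^te^{-1/T(u)}du+M_t ,$$
where $M$ is a martingale. Since $\sum_{x\sim y}(h(x)-h(y))^2<\infty$, we have $\langle M\rangle_t\le Ct$. Thus $M_t/t\to0$ w.p.1, and the assertion follows.

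**Part (iii).** Let $\delta_k$ be the quantity $S_{n_0}$ for the constant temperature process started from $X(t_k)$, with $\beta=\beta_k$ and $\tau=\tau_k$. It is a function of $((U_x),X(t_k))$, whose law is translation invariant.

Sum the translates of $\delta_k$ that correspond to translates of $\Lambda_{n_0}$ inside $\Lambda_n$. The sum is at most $CS_n$. Taking expectations in (2.3) and letting $n\to\infty$ gives $E\delta_k\le C\beta_k/\tau_k$.

Under (A.1) we have $e^{C\beta_k}=k^{o(1)}$, so $\sum_kk^{-1}e^{C\beta_k}\delta_k^{1/2}<\infty$ w.p.1. By (2.4), the coupling in part (i) and Kronecker's lemma,
$$\sum_{k\le j}\big|E[Y_k\mid (U_x),X(t_k)]\big|=o(t_j)\quad\text{w.p.1.}$$
The proof ends as in part (i). ∎

## 3. Proof of Theorem 2

Part (i) is Lemma 2.1, summed over the patterns that make up $A_r$. We prove part (ii) and then deduce part (iii).

Here is the idea. At low temperature a bit can be stored as the position of an interface in a strip of width $w$. Moving the interface takes a time polynomial in $w$, while a constraint between several bits can be enforced for a time exponential in $w$. With such constraints we build a nearly conserved gas of energetic particles, which can escape only over a small barrier at the origin. The resistance of the plane is logarithmic, so the gas keeps one interface pressed against that barrier.

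We use large absolute constants $b\ll B\ll J$, chosen in this order. The letters $C$ and $c_0$ denote positive absolute constants independent of these three, and $o(1)$ refers to $\beta\to\infty$. Put $w=\lfloor e^\beta\rfloor$ and $n=w^{20}$. For large $\beta$,
$$w\le e^{1/T}\le w^3\ \text{ on }[0,t],\qquad t\le e^{\sqrt w}.$$

If $t\le w^{3B/4}$, two spins suffice. Take
$$U(00)=0,\qquad U(11)=1,\qquad U(01)=U(10)=B+1.\tag{3.1}$$
The state 11 is left at rate at most $2w^{-B}$. So assume $t>w^{3B/4}$, and put $R=\lceil(tw^{-B/2})^{1/2}\rceil\ge w^{B/8}$.

**The gas.** Consider the graph $\{v\in\mathbb Z_+^2:|v|_1\le R\}$, with root $o=(0,0)$. Each vertex carries two bits $x_v=x_v^1x_v^2$. Each edge carries one bit, and is *flagged* when that bit is 1. An assignment of all the bits is *legal* if:

(a) no two flagged edges share a vertex;

(b) a vertex on no flagged edge has $x_v\in\{00,11\}$, except that $x_o=01$ is also allowed;

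(c) on a flagged edge $vv'$, with $v$ nearer to $o$, the pair $(x_v,x_{v'})$ is one of
$$(11,00),\quad(10,00),\quad(10,10),\quad(00,10),\quad(00,11).$$

A vertex is *occupied* by a particle if it is the nearer end of a flagged edge, or if it is on no flagged edge and $x_v=11$. Otherwise it is *vacant*. Changes of one bit between legal assignments have three properties.

- They preserve the number of particles, except for the change $11\leftrightarrow01$ of $x_o$.
- They can remove any flag without altering the occupied set.
- They can move a particle across an edge, from a vertex with 11 to one with 00, if neither vertex is on a flagged edge. One sets the flag, follows the list in (c), and removes the flag.

A *clause* prescribes values for some bits, and *fires* if they have those values. Choose *hard* clauses so that an assignment is legal exactly when none of them fires. We can do this with at most $C$ clauses at each vertex, each involving only bits within distance 1 of it.

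We add *soft* clauses: "$e$ is flagged" for each edge $e$, and "$x_v=11$ and no edge at $v$ is flagged" for each $v\ne o$. In a legal assignment each particle fires one soft clause, except a particle at an unflagged root, which fires none.

**The spins.** Each bit is represented by a *slider*. This is a word $s(1),\dots,s(2z)$ of spins, extended by ones on the left and zeros on the right. Here $z\le Cn$ is a sufficiently large multiple of $n$. Put
$$H(s)=2\,\#\{i:s(i)<s(i+1)\}+\#\{i:s(i)<s(i+w)\}.$$
Then $H(s)=0$ exactly when $s(i)=1_{\{i\le p\}}$ for some $p$. We then call $s$ *clean*, with *position* $p$. Otherwise $s$ is *dirty*. A flip changes $H$ by at most 3. It raises $H$ if it increases the number of runs, and lowers $H$ if it decreases that number.

For each clause containing the bit, reserve a *zone* of $n$ consecutive sites, ending at a multiple of $n$. The zones and the points $0,z,2z$ are separated by gaps of length at least $n$.

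- If the clause prescribes 1, its zone lies left of $z$ and is numbered from left to right.
- If the clause prescribes 0, its zone lies right of $z$ and is numbered from right to left.

For a clause $c$, let $E_c$ be the number of $k\le n$ such that the $k$th sites of all its zones show the prescribed values. If its sliders are clean, then $E_c$ is the minimum, over its zones, of the number of sites showing the prescribed value.

Let $s^1,s^2$ be the sliders of $x_o^1,x_o^2$, and put $e_p(s)=1_{\{s(p)>s(p+1)\}}$. The cost is
$$\begin{aligned}U={}&J\sum_sH(s)+\frac wn\sum_{c\text{ hard}}E_c+\frac bn\sum_{c\text{ soft}}E_c\\&-b\,e_{z+1}(s^1)-(b+1)\,e_{z-1}(s^1)+B\,e_z(s^1)\big(1-e_0(s^2)\big).\end{aligned}\tag{3.2}$$
We call the last three terms the *root terms*.

Let $W$ be the set of states in which $s^1$ is clean at position $z+1$. In $W$, flipping $s^1(z+1)$ and $s^1(z)$ lowers $U$ by 1. Start with all sliders clean, those of vertices at position $2z$ and those of edges at position 0. We shall prove that
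$$E\gamma_t(W)=(1-o(1))\,t.\tag{3.3}$$

**The embedding.** Put $N=n/w$, and let $\|i\|$ be the distance from $i$ to $w\mathbb Z$. Place site $i$ of a slider at a lattice point nearest to $\Gamma(i/w)+(0,\|i\|)$. Here $\Gamma$ is a polygonal curve with at most $C$ pieces, with speed at most $C$ and horizontal speed at least $1/C$.

Along the zone of a clause at the vertex $v$, let $\Gamma$ run from $Nv$ to $Nv+(N,0)$ in the direction of the numbering. The gaps are used to travel between these segments, and to put site $z$ of $s^1$ and site 0 of $s^2$ at the origin.

Spins that interact in (3.2) are then within distance $C$. Each lattice point receives at most $C$ sites of any one slider, and meets at most $C$ sliders. After a dilation by a constant factor, all sites can be given distinct lattice points. The remaining spins of a surrounding box carry no cost and will be ignored.

This is a single-flip landscape with absolute parameters $\varrho,K$, and $W\subset A_r$ for an absolute $r$.

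**Cleaning.** Suppose that $0<H(s)<w/2$. Every residue class mod $w$ that meets both the first run of zeros and the last run of ones contributes to $H$. Hence one of these two runs has length at most $3w/4$.

If the first run of zeros does, fill it with ones from right to left. Otherwise erase the last run of ones from left to right. No flip raises $H$, and the last flip lowers it. Only the last flip changes any $e_p$.

Repeating this procedure *cleans* $s$ in at most $w^2$ flips. The *value* of $s$ is 1 if the resulting position exceeds $z$, and 0 otherwise.

Call a state *good* if $H<w/2$ for all sliders and $E_c<n/2$ for all hard clauses. If the values fire a clause $c$, then $E_c\ge n-Cw^2$. So the values of a good state form a legal assignment. Let $\theta$ be the first time at which the state is not good.

**Lemma 3.1.** *$P(\theta\le t)=o(1)$. The expected number of flips before $\theta\wedge t$ that remove a particle is at most $2tw^{-B}$.*

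*Proof.* Call a flip that raises $H$ a *fault*. Since $J\gg B$, faults occur in any slider at total rate at most $w^{-J/4}$, and flips that lower $H$ have rate 1. A flip that is not a fault occurs at the end of a run. So before $\theta$ these flips have total rate at most $Cw$ in each slider.

We first show that, conditionally on any past,

(3.4) if $0<H(s)<w/2$, then $H(s)$ changes within time $w^2$ with probability at least $c_0$.

Suppose that the first run of zeros is $(L,M]$, with $M-L\le3w/4$. The other case is symmetric. While $H$ is unchanged and $1<M-L\le w$, this run changes only by single steps of its ends. Each end moves outward at rate at most 1.

An inward step of $M$ does not raise $H$ and changes no $e_p$. It therefore has rate at least $1-w^{-18}$. The same is true for $L$, except when $L$ is within distance 3 of $\{0,z,2z\}$.

We can thus drive the two ends by independent walks $Y_L,Y_M$, which step outward at rate 1 and inward at rate $1-w^{-18}$. The displacement of $M$ to the right is at most that of $Y_M$. The displacement of $L$ to the left is at most $C$ plus twice the oscillation of $Y_L$; to see this, split its path at its first and last visits to the exceptional set.

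By the invariance principle, with probability bounded below the following occurs within time $w^2-1$. The oscillation of $Y_L$ stays below $w/100$, and $Y_M$ moves $w$ to the left before it moves $w/100$ to the right. On this event $H$ changes, or the run reaches length 1, before its length exceeds $w$. A run of length 1 is removed within unit time with probability bounded below. This proves (3.4).

Next fix a hard clause $c$. Call a state *active* if the sliders of $c$ are clean and $0<E_c<n$. Let $\Theta_c$ be the time spent in active states. Let $Y_c$ be the sum of the increments of $E_c$ caused by flips from active states, faults excluded.

Put $\varepsilon=w/n$. In an active state, $Y_c$ decreases by 1 at rate at least 1, and increases by 1 at rate at most $e^{-\varepsilon/T}\le e^{-2\varepsilon}$. Since
$$(e^{-\varepsilon}-1)+e^{-2\varepsilon}(e^\varepsilon-1)=-(1-e^{-\varepsilon})^2\le-\varepsilon^2/2,$$
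the process $\exp(\varepsilon Y_c+\varepsilon^2\Theta_c/2)$ is a supermartingale.

With probability $1-o(1)$ the following four statements hold up to time $\theta\wedge t$, for every slider and every hard clause.

1. At most $w/10$ faults occur in the slider in any time interval of length $n^2$.
2. $H$ never keeps the same positive value for time $w^4$.
3. At most $w^2$ flips occur in the slider in any unit time interval.
4. $\varepsilon Y_c+\varepsilon^2\Theta_c/2$ increases by at most $w/4$ over any time interval.

Indeed, fix the slider or clause and the integer part of the starting time. Poisson tails, (3.4) and the maximal inequality bound each failure probability by $Ce^{-w/5}$. In statement 4, noninteger starting times are covered by statement 3. There are at most $CR^2t\le Ce^{2\sqrt w}$ choices.

Assume these statements, and suppose that $\theta\le t$. Let $I=[(\theta-n^2)^+,\theta]$. By statement 1, each $H(s)$ has at most $w$ intervals of constancy in $I$. By statement 2, each slider is dirty for at most time $w^5$ in $I$. So it is clean at some time of $I$; if $\theta<n^2$, take time 0. Consequently $H\le3w/10$ at time $\theta$, and some hard clause must have $E_c\ge n/2$ at that time.

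By statement 3, at most $Cw^7$ flips of its sliders during $I$ are faults or occur while one of them is dirty. There are two cases.

- If $E_c$ vanishes somewhere in $I$, then $Y_c$ increases by at least $n/2-Cw^7$ after the last such time.
- Otherwise $I$ has length $n^2$. Over $I$, the increment of $Y_c$ is at least $-Cw^7$, and that of $\Theta_c$ is at least $n^2/2$.

Both cases contradict statement 4. Thus $P(\theta\le t)=o(1)$.

Finally, the number of changes of $H(s)$ is at most four times the number of faults. By (3.4), the expected time before $\theta\wedge t$ during which a given slider is dirty is at most $Ctw^{2-J/4}$. Hence the expected number of flips of $s^1$ that are faults, or that occur while $s^1$ or $s^2$ is dirty, is at most $Ctw^{3-J/4}\le tw^{-B}$.

Any other flip that removes a particle moves the clean $s^1$ from $z+1$ to $z$, while $s^2$ is clean with value 1. It raises $U$ by $B+b$, so its rate is at most $w^{-B}$. ∎

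Let $\pi=(\pi_0,\dots,\pi_R)$ be a path in the graph with $|\pi_k|_1=k$. Divide it into consecutive *blocks* of $w$ vertices, starting at the root and discarding any remainder. Let $A_\pi$ be the set of good states outside $W$ in which some block is fully occupied.

For a law $\nu$, let $D(v)$ be the sum of $D_m(\nu)$ over the flips of the sliders whose bits lie within distance 10 of $v$. Let $D$ be the sum over all flips of sliders.

**Lemma 3.2.** *For every law $\nu$ and every temperature with $\beta\le1/T\le2\beta$,*
$$\nu(A_\pi)\le w^{C-b}+w^{Cb}\sum_{k=0}^R(k+1)D(\pi_k).$$

*Proof.* Put $\mu=e^{-U/T}$ and $f=\sqrt{\nu/\mu}$. Then
$$D_m(\nu)=\sum_{\{\xi,m\xi\}}\min\{\mu(\xi),\mu(m\xi)\}\,(f(\xi)-f(m\xi))^2 .$$
We join each $\sigma\in A_\pi$ to a cheaper state by a sequence of flips.

*Choice of a particle.* Let $a_i(\sigma)$ be the number of particles in block $i$. Among the nonempty blocks up to and including the first full one, choose $i$ with probability $P(i\mid\sigma)$ proportional to $2^{a_i(\sigma)}$. The full block has weight $2^w\ge R$, so
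$$P(i\mid\sigma)\le2\omega_i(\sigma),\qquad\text{where}\quad\omega_i=2^{a_i}\Big/\sum_{j\le i}2^{a_j}.$$
For any counts between 0 and $w$,
$$\sum_i\omega_i\le1+\log(R2^w)\le2w.\tag{3.5}$$
Let $\pi_{k_0}$ be the first occupied vertex of block $i$.

*Changes of the bits.* If the root is occupied, remove its flag, if it has one, and stop.

Otherwise make $x_o=00$, and let $k_0>k_1>k_2>\cdots$ list the indices of the vacant vertices before $\pi_{k_0}$, the last being 0. Consecutive indices differ by at most $2w$, since no block before $i$ is full. For $j=0,1,\dots$ in turn, move each particle with index in $(k_{j+1},k_j]$ one step toward the root, beginning with the nearest. Before each step remove the flags at its two vertices. Restore a flag, with the original bits of its edge, as soon as both ends again have their original occupancy.

The net effect is to transfer one particle from $\pi_{k_0}$ to the root. At all times the assignment is legal, and it differs from the original only near five vertices: $o$, $\pi_{k_0}$, $\pi_{k_j}$, $\pi_{k_{j+1}}$ and the moving particle. Each bit changes at most $C$ times, and $x_o^1$ changes only while $x_o^2=0$.

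*Changes of the spins.* To *settle* a slider, clean it and then move its position step by step to $2z$ or to 0, according as its value is 1 or 0. The second stage raises no $E_c$ and does not raise the last term of (3.2).

First settle $s^1$, $s^2$ and all sliders sharing a clause with them. Then carry out the changes of the bits. Before changing a bit, settle its slider and all sliders sharing a clause with it. Then move its slider from one end to the other. When a slider no longer shares a clause with a root bit or with a bit that differs from the original, restore it by reversing its settling. At the very end, move $s^1$ from $2z$ to $z+1$. Call the final state $\sigma^i$.

*Costs.* Let $\xi$ be any state in this sequence, and let $q\ge0$ be the decrease of $\sum H$ from $\sigma$ to $\xi$. At most $C$ sliders differ between $\sigma$ and $\xi$.

A hard clause containing a changed or changing bit has $E_c=0$. This is because its other sliders are at their ends, and the assignments before and after the change are legal. The same applies to the last motion of $s^1$, since $x_o=01$ is legal. Any other hard $E_c$ has increased by at most $Cw^2$. The last term of (3.2) can have been switched on only by a flip that lowered $H$. Therefore
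$$U(\xi)\le U(\sigma)-Jq/2+Cb.\tag{3.6}$$

For the final state we have
$$U(\sigma^i)\le U(\sigma)-Jq/2-b+2.\tag{3.7}$$
To see this, note that the root terms of $\sigma^i$ total $-b$, and that the number of firing soft clauses has not increased. If $s^1$ is dirty in $\sigma$, then $q\ge1$, and (3.7) follows from $J\gg b$. Suppose that $s^1$ is clean in $\sigma$.

- If the root is occupied and unflagged, the root terms of $\sigma$ vanish, because $\sigma\notin W$.
- Otherwise they are at least $-b-1$, and one soft clause fewer fires at the end.

In both cases (3.7) follows.

*Counting.* Fix $i$ and a flip that occurs in the sequence, with $\xi$ the state before or after it. There are at most $w^C$ possibilities for the five vertices above. Indeed, $\pi_{k_0}$ lies in block $i$, and the last three, when present, lie within $Cw$ steps of the flipped slider.

Each altered slider of $\sigma$ is recovered from $\xi$ by specifying one position and at most $q+1$ runs. So for each $q$ there are at most $w^{C(q+1)}$ possible states $\sigma$. Also $|a_j(\sigma)-a_j(\xi)|\le C$ for all $j$, where $a_j(\xi)$ is computed from the values of the sliders. Hence $P(i\mid\sigma)\le C\omega_i(\xi)$.

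By (3.5) and (3.6), the pairs $(\sigma,i)$ whose sequences use this flip satisfy
$$\sum\mu(\sigma)P(i\mid\sigma)\le w^{Cb}\mu(\xi)\sum_{q\ge0}w^{(C-J/2)q}\le2w^{Cb}\mu(\xi).\tag{3.8}$$
This holds for both states $\xi$ joined by the flip. In the same way (3.7) gives, for every $\xi$,
$$\sum_{(\sigma,i):\,\sigma^i=\xi}\mu(\sigma)P(i\mid\sigma)\le w^{C-b}\mu(\xi).\tag{3.9}$$

Now
$$\nu(A_\pi)\le2\sum_{\sigma,i}\mu(\sigma)P(i\mid\sigma)\big[f(\sigma^i)^2+(f(\sigma)-f(\sigma^i))^2\big].$$
By (3.9), the first part is at most $2w^{C-b}$.

For the second part, assign to each slider used an index $k$ such that its bit is within distance 10 of $\pi_k$. A sequence contains at most $Cn$ flips with any given index. By the Schwarz inequality, $(f(\sigma)-f(\sigma^i))^2$ is at most $Cn\sum_{k\le R}(k+1)^{-1}\le Cnw$ times the sum, along the sequence, of the squared increments of $f$ weighted by $k+1$. An application of (3.8) completes the proof. ∎

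**Part (ii).** Let $\nu_u$ be the law of $X(u)$, and write $D_u$ for $D$ at time $u$. Put $\mathcal F=\sum\nu_u\log\nu_u+\nu_u(U)/T(u)$. As in (2.2),
$$d\mathcal F\le-D_u\,du+\nu_u(U)\,d(1/T).$$
There are at most $CnR^2$ spins, $|U|\le CJnR^2$, and $1/T$ is monotone. Hence
$$\int_0^tD_u\,du\le C\beta JnR^2\le tw^{22-B/2}.\tag{3.10}$$

Choose $\pi$ at random by Pólya's urn: from $(i,j)$ step to $(i+1,j)$ with probability $(i+1)/(i+j+2)$, and otherwise to $(i,j+1)$. Then $\pi_k$ is uniform on the $k+1$ vertices with $|v|_1=k$. So the mean of $\sum_k(k+1)D(\pi_k)$ is at most $CD$.

If a good state has $h$ vacancies, the mean number of vacancies on $\pi$ is
$$\sum_{v\text{ vacant}}(|v|_1+1)^{-1}\le\sqrt{hw}$$
by the Schwarz inequality. So the probability that no block is full is at most $2w\sqrt{hw}/R$. Initially $h=0$, and Lemma 3.1 gives $E[h(X(u));\,u<\theta]\le2tw^{-B}\le2R^2w^{-B/2}$.

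Averaging Lemma 3.2 over $\pi$, we obtain
$$P(X(u)\notin W)\le P(\theta\le t)+Cw^{3/2-B/4}+w^{C-b}+w^{Cb}D_u .$$
Integrate over $[0,t]$ and use (3.10) and Lemma 3.1. Since $1\ll b\ll B$, this proves (3.3). ∎

**Part (iii).** Sufficiency is contained in Theorem 1(i).

Suppose first that (A.1) fails, so that $T(s)\log s\le c$ for arbitrarily large $s$. Take the landscape (3.1) with $B=2c$. Started in 11 at time $s$, it stays there until $2s$ with probability at least $1-2/s$. So (W) fails. This settles $d=1$.

Now let $d=2$, and suppose that (A.1) holds but $T(s)\log\log s\le c$ for arbitrarily large $s$, where $c\ge1$. If such an $s$ has $T(2s)<T(s)/2$, then $2s$ satisfies the same inequality, and we replace $s$ by $2s$. By (A.1) this can happen only finitely many times in succession. We may therefore assume $T(2s)\ge T(s)/2$.

Put $\beta=3c/T(s)$, so that $s\le\exp(e^{\beta/3})$. Take the landscape of part (ii) with horizon $s$, and multiply its cost by $3c$. At temperature $T$ it evolves as the original landscape does at temperature $T/3c$. Started at time $s$ in the state given by part (ii), it spends an expected fraction $1-o(1)$ of $[s,2s]$ in $A_r$. Its parameters do not depend on $s$, so (W) fails. ∎
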